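# Removing causal constraints and choosing the elimination order in generalized variable elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized variable elimination solves a no-forgetting influence diagram along any order that respects both information precedence and causal precedence. Its cost depends on how many linear pieces survive pruning, which makes a good order hard to recognize. We first show that causal precedence can be dropped. We then consider a cumulative form of the algorithm, which keeps one piecewise-linear potential, and show that it can choose its own order. The resulting algorithm finds an optimal strategy in time polynomial in the input size, the cost of the best order for this form, and $2^r$, where $r$ is the largest number of variables observed in one stage. The factor $2^r$ disappears if the relative order of the observed variables is fixed in advance. In that case the guarantee also extends to a form that separates independent subproblems. No rule that sees only the graph and the state spaces can select orders of comparable quality. Unless P = NP, such orders cannot always be found without a factor that accounts for the free ordering of observations.

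*Keywords:* Influence diagram; Variable elimination; Elimination order; Partially observable Markov decision process; Important separator

## 1. Introduction

An influence diagram [1] describes a sequential decision problem by a graph of chance variables, decisions, and rewards. Traditional variable elimination [2,3] solves it by first summing out every unobserved variable, which can leave a table over the entire history of the process. Value iteration for partially observable Markov decision processes (POMDPs) [4,5] avoids this table by representing value as the upper envelope of a set of linear functions of the belief state.

Hansen [6] combined the two methods in *generalized variable elimination*. His main theorem [6, Theorem 7] states that it finds an optimal strategy and its value, provided the elimination order meets two conditions. Decisions and observations must be eliminated backwards in time, and every decision must be eliminated after its causal successors.

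The theorem does not say which order to use, although the choice can change the running time exponentially. For ordinary tables, an approximately optimal tree decomposition gives an order whose cost is within a polynomial of the best [8,9]. For piecewise-linear potentials, the cost also depends on the outcome of pruning, and hence on the numbers in the diagram. Hansen suggested that the order would have to be chosen dynamically, and left the problem open [6, Section 6.3.1]. Later work added a compact representation of strategies [7], but we know of no ordering method with a performance guarantee.

We strengthen Hansen's theorem in two ways. First, we remove the causal condition, so that unobserved variables may be placed anywhere in the order. On some diagrams this reduces the size of the largest potential from exponential to constant.

Second, and this is our main result, we show that the order need not be supplied. We work with a *cumulative* form of elimination, which keeps a single piecewise-linear potential. Suppose some order has width at most $w$, measured in bits, and never leaves more than $m$ vectors in a pruned set. Our algorithm finds an order of width at most $5w$ that also never leaves more than $m$ vectors, and it solves the diagram exactly along the way. Its running time is polynomial in the input size, $2^w$, and $m$ when the relative order of the observed variables is fixed. If that order is optimized too, there is a further factor exponential in the number of variables observed in one stage.

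The guarantee is relative to cumulative elimination, or to a variant that treats independent subproblems separately. These cover Hansen's generalized value iteration when no zero divisor occurs, and a specified class of runs of his factored algorithm. We do not claim the guarantee against every run of the factored algorithm.

Section 2 gives background. Section 3 removes the causal constraint, and Section 4 develops the ordering algorithm. Section 5 proves two limits on ordering methods, one of which confirms Hansen's suggestion. Section 6 discusses related work and open questions. Two proofs are deferred to appendices.

## 2. Background

### 2.1. Influence diagrams

A diagram $I$ has a set $\mathbf V$ of chance and decision variables, a conditional probability table for each chance variable, and reward tables whose sum is the utility. Tables are explicit and rational, and $|I|$ is the length of the input in bits. We write $sp(A)$ for the joint state space of a set $A$ of variables. Without loss of generality, every variable has at least two states and occurs in some table, every table mentions a variable, and rewards are nonnegative.

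We assume totally ordered decisions and no forgetting. *Information precedence* is the partial order
$$\mathbf Y_1\prec D_1\prec\cdots\prec\mathbf Y_n\prec D_n,$$
where $\mathbf Y_i$ contains the chance variables first observed just before $D_i$. These variables and the decisions are *visible*, and form the set $\mathbf O$. The other variables are *hidden*, and form the set $\mathbf X$. The maximum expected utility is [3]
$$MEU=\sum_{\mathbf Y_1}\max_{D_1}\cdots\sum_{\mathbf Y_n}\max_{D_n}\sum_{\mathbf X}\ \prod_C P(C\mid pa(C))\sum_R R(pa(R)). \tag{1}$$

The *causal successors* of a decision are its descendants along arcs into chance variables. By acyclicity, none of them precedes the decision.

**Definition 1.** An elimination order is *admissible* if $Z'$ is eliminated before $Z$ whenever $Z\prec Z'$. It is *consistent* if, in addition, each decision is eliminated after all its causal successors.

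### 2.2. Sets of vectors and pruning

The *envelope* of a finite nonempty set $\Gamma\subset\mathbb R^d$ is the function $b\mapsto\max_{\gamma\in\Gamma}b\cdot\gamma$ on $b\ge0$. Let $Prune(\Gamma)$ consist of the vectors that are the unique maximizer for some $b>0$. This set has the same envelope as $\Gamma$, is determined by that envelope, and is computable in polynomial time by linear programming. Put $\nu(\Gamma)=|Prune(\Gamma)|$. The *cross sum* is $\Gamma\oplus\Gamma'=\{\gamma+\gamma':\gamma\in\Gamma,\gamma'\in\Gamma'\}$. The following facts are standard in incremental pruning [5].

**Lemma 1.** *Let $L$ be a nonnegative matrix and $c$ a vector.*

*(a) The envelopes of $L\Gamma$, $\Gamma\oplus\Gamma'$, and $\Gamma\cup\Gamma'$ depend only on those of $\Gamma$ and $\Gamma'$.*

*(b) $\nu(L\Gamma+c)\le\nu(\Gamma)$.*

*(c) $\nu(\Gamma)\le\nu(\Gamma\oplus\Gamma')$.*

**Proof.** The envelope of $L\Gamma$ at $b$ is that of $\Gamma$ at $L^{\mathsf T}b\ge0$. The other two envelopes are a sum and a maximum. This gives (a). Part (b) follows by replacing $\Gamma$ with $Prune(\Gamma)$.

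For (c), each $\gamma\in Prune(\Gamma)$ is the unique maximizer on an open set. At some point of this set, $\Gamma'$ also has a unique maximizer $\gamma'$. Then $\gamma+\gamma'$ survives pruning and has only one decomposition as such a sum. Distinct $\gamma$ therefore give distinct survivors. □

### 2.3. Generalized variable elimination

We write GVE for Hansen's factored algorithm [6, Algorithm 2]. It maintains probability tables and utility potentials. For each state $h$ of its visible variables, a utility potential stores a set $\Lambda(h)$ of tables over its hidden variables. An ordinary potential stores one table for each $h$.

To eliminate $V$, GVE multiplies the probability tables that mention $V$, obtaining $\phi_V$. It replaces them by $\sum_V\phi_V$, or by $\max_V\phi_V$ if $V$ is a decision. For a chance variable it also forms $\phi_{cond}=\phi_V/\sum_V\phi_V$, with $0/0=0$.

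It then adds the *relevant* utility potentials by cross sum. A potential is relevant if it mentions $V$. A piecewise-linear potential is also relevant if $V$ is an observed chance variable that is d-connected to one of its hidden variables, given the other remaining visible variables. The sum $\Lambda$ is replaced by
$$\Big\{\sum_V\phi_{cond}\,\gamma:\gamma\in\Lambda(h)\Big\},\qquad \bigoplus_v\phi_{cond}(v\mid\cdot)\,\Lambda(h,v),\qquad\text{or}\qquad\bigcup_v\Lambda(h,v), \tag{2}$$
according as $V$ is hidden, observed, or a decision. The result is pruned.

We write GVI for generalized value iteration [6, Algorithm 3]. It differs in that the potential generated in one step is always relevant in the next. Both algorithms require a consistent order.

### 2.4. Separators and tree decompositions

The *interaction graph* $G$ joins two variables if they occur in a common probability or reward table. Informational arcs contribute no edges. Let $N(A)$ be the set of variables outside $A$ with a neighbor in $A$, and define
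$$\omega(A)=\sum_{V\in A}\lceil\log_2|sp(V)|\rceil,\qquad \partial(A)=\omega(N(A)).$$
Then $|sp(A)|\le2^{\omega(A)}\le|sp(A)|^2$. Since $\partial(A)=\omega(A\cup N(A))-\omega(A)$ is a weighted coverage function minus an additive function, it is submodular:
$$\partial(A\cup B)+\partial(A\cap B)\le\partial(A)+\partial(B). \tag{3}$$

For disjoint vertex sets $X,Y$ of a graph, an *$X$–$Y$ separator* is a set of other vertices that meets every path from $X$ to $Y$. It is *important* if it is minimal under inclusion and no separator of at most the same size leaves a strict superset of vertices reachable from $X$. We use two published results.

**Fact 1** ([10,11]; see [12, Lemma 3.9]). *There are at most $4^k$ important $X$–$Y$ separators of size at most $k$. They can be listed in time $4^k$ times a polynomial in $k$ and the size of the graph.*

**Fact 2** ([9, Theorem 1.1]). *Given a graph with $\ell$ vertices and an integer $k$, one can in time $2^{O(k)}\ell$ either find a tree decomposition of width at most $2k+1$ or determine that the treewidth exceeds $k$.*

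We apply both to the graph $\hat G$ in which each variable $V$ is replaced by a clique of $\omega(V)$ copies, and all copies of adjacent variables are adjacent.

## 3. Elimination without causal constraints

### 3.1. The factored algorithm

Let $\mu$ be the joint distribution obtained by drawing every decision independently and uniformly. Treating decisions as random variables is a classic device [13,14]. We use it to make two changes to GVE.

1. Each decision receives a uniform probability table. When probability tables are processed, it is treated as a chance variable.
2. When a decision $D$ is eliminated, a utility potential of either kind is also relevant if one of its hidden variables is d-connected to $D$, given the other remaining visible variables. The union in (2) becomes
$$\bigcup_d\ |sp(D)|\,\phi_{cond}(d\mid\cdot)\,\Lambda(h,d). \tag{4}$$

In a consistent order, $D$ is d-separated from all remaining variables. No further potential is then relevant, and the multiplier in (4) is 1 on all configurations of positive probability. Thus the next theorem extends [6, Theorem 7].

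**Theorem 1.** *With these changes, GVE finds an optimal strategy and the MEU along every admissible order.*

**Proof.** Let $P$ be the set of remaining visible variables, and let $S_P$ be the result of applying the operators in (1) for all variables outside $P$. It vanishes where $\mu(x)=0$. For $x\in sp(P)$ with $\mu(x)>0$, put
$$W_P(x)=\frac{S_P(x)}{\mu(x)\prod_{D\in P}|sp(D)|},$$
where the product ranges over decisions. Then $W_{\mathbf O}(x)=E_\mu[\sum R\mid x]$ and $W_\emptyset=MEU$.

If $Z$ is the next visible variable eliminated, then
$$W_{P\setminus\{Z\}}(x)=\sum_z\mu(z\mid x)W_P(x,z)\qquad\text{or}\qquad W_{P\setminus\{Z\}}(x)=\max_zW_P(x,z), \tag{5}$$
for a chance variable or a decision, respectively. The second case uses $\mu(z\mid x)=1/|sp(Z)|$, which holds because $P$ contains no causal successor of $Z$.

Define the value of a utility potential at $x$ as $\max_{\gamma\in\Lambda(h)}E_\mu[\gamma\mid x]$, where $h$ is the appropriate restriction of $x$. We show that these values always add up to $W_P(x)$. This holds initially, and it is preserved by adding potentials and by pruning.

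The product of the probability tables is always the marginal of $\mu$ on the remaining variables. Hence $\phi_{cond}$ is the conditional distribution of the eliminated variable given all other remaining variables, wherever that is defined. Eliminating a hidden variable therefore preserves values, by iterated expectation.

For a visible variable $Z$ and any table $\gamma$ over the other remaining variables, iterated expectation gives
$$\mu(z\mid x)\,E_\mu[\gamma\mid x,z]=E_\mu[\phi_{cond}(z\mid\cdot)\,\gamma\mid x],$$
where the left side is zero if $\mu(z\mid x)=0$. If $Z$ is a chance variable, maximize for each $z$ and then sum over $z$. This gives the cross sum in (2). If $Z$ is a decision, multiply by $|sp(Z)|$ and maximize over $z$ and $\gamma$. This gives (4). So the relevant potentials are transformed as (5) requires.

An irrelevant potential has a value independent of $z$ by d-separation, except possibly when it is ordinary and $Z$ is a chance variable. In that case, averaging its value over $z$ gives its value at $x$. This proves the invariant.

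At termination the values sum to the MEU. The action attached to a maximizing table in (4) attains the maximum in (5), so these actions form an optimal strategy. □

### 3.2. Potentials that depend only on the eliminated set

To compare orders, we need a potential that is determined by which variables have been eliminated, whatever their sequence. We use the division-free probability–utility pairs of Mauá, de Campos, and Zaffalon [15]. Pairs are added componentwise and multiplied by
$$(p,u)(p',u')=(pp',\,pu'+up').$$
Each probability table $P$ gives a *factor* $(P,0)$, and each reward table $R$ gives a factor $(1,R)$. The product of all factors is $(\prod P,\ \prod P\sum R)$. Multiplication by a fixed nonnegative pair is a nonnegative linear map.

For $A\subseteq\mathbf V$, let $F_A$ be the product of the factors that mention a variable of $A$. A *plan* $\pi$ on $A$ specifies each decision in $A$ as a function of the observed chance variables in $A$ that precede it. For $s\in sp(N(A))$, define
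$$g^A_\pi(s)=\sum_{a\in sp(A)\text{ agreeing with }\pi}F_A(a,s).$$

**Definition 2.** For a state $h$ of the visible variables in $N(A)$, let
$$\Gamma_A(h)=\{g^A_\pi(h,\cdot):\pi\text{ a plan on }A\}.$$
Its vectors have two coordinates for each state of the hidden variables in $N(A)$. Put $\nu(A)=\max_h\nu(\Gamma_A(h))$.

In particular, $\Gamma_{\mathbf V}$ consists of the pairs $(1,EU(\pi))$, where $EU(\pi)$ is the expected utility of the deterministic strategy $\pi$. Below, arguments are restricted to the appropriate variables without comment.

**Lemma 2.** *Let $A\subseteq B$, and fix a state $h$ of the visible variables in $N(B)$.*

*(a) If $B\setminus A$ is hidden, then $\Gamma_B(h)=L\,\Gamma_A(h)$ for a nonnegative matrix $L$. Consequently $\nu(\Gamma_B(h))\le\nu(\Gamma_A(h))$.*

*(b) Suppose $Z$ is the only visible variable of $B\setminus A$, and no variable of $A$ precedes $Z$. There are nonnegative matrices $L_z$ such that $\Gamma_B(h)$ equals $\bigoplus_zL_z\Gamma_A(h,z)$ if $Z$ is a chance variable, and $\bigcup_zL_z\Gamma_A(h,z)$ if $Z$ is a decision.*

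**Proof.** Write $F_B=F_AF'$, where $F'$ mentions no variable of $A$. Since $N(A)\subseteq(B\setminus A)\cup N(B)$, we can perform the sum over $A$ first. Let $L$, or $L_z$ with $Z$ fixed at $z$, multiply by $F'$ and sum out the hidden variables of $B\setminus A$. This map is nonnegative and linear.

In (a), the two sets have the same plans, and the inequality follows from Lemma 1(b). In (b), a chance variable $Z$ precedes every decision in $A$, so a plan on $B$ is a separate plan on $A$ for each $z$. If $Z$ is a decision, a plan on $B$ is an action $z$ together with a plan on $A$. □

Part (a) says that eliminating more hidden variables never increases the number of vectors per set. Zhang and Zhang [16] exploit a related effect when they restrict value iteration to a subset of beliefs.

### 3.3. Cumulative elimination

When a set $E$ has been eliminated, the *active set* is the union of the components of $G[E]$ that contain a visible variable. The following algorithm keeps one set-valued potential, for the active set.

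> **Algorithm 1: Cumulative elimination along an admissible order.**
>
> 1. Put all factors in a pool. Initialize the active potential to $\{(1,0)\}$.
> 2. For each variable $V$ in order:
>    - Remove the tables that mention $V$ from the pool, and let $f$ be their product.
>    - If $V$ is hidden and is not in the domain of the active potential, put $\sum_Vf$ in the pool.
>    - Otherwise, multiply the active potential by $f$. Eliminate $V$ by summation if it is hidden, by cross sum if it is observed, and by union if it is a decision. Prune the result and every partial cross sum.
> 3. Multiply the active potential by the remaining constants, and return the largest second coordinate.

**Definition 3.** The *bag* of the step that eliminates $V$ is $\{V\}\cup N(B)$. Here $B$ is the new component of $G[E]$ if the step adds a table to the pool, and the new active set otherwise. The *width* of an order is the largest weight $\omega$ of a bag. Its *breadth* is the largest $\nu(A)$ over its active sets. Its *cost* is $\max\{2^{\text{width}},\text{breadth}\}$.

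**Theorem 2.** *Along every admissible order, Algorithm 1 finds the MEU and an optimal strategy in time polynomial in $|I|$ and the cost of the order.*

**Proof.** We claim that the active potential stores $Prune(\Gamma_A(h))$ for the current active set $A$. The pool stores the factors that mention no eliminated variable, together with the single table $g^Q$ for each component $Q$ of $G[E]$ outside $A$.

To see this, note that eliminating $V$ merges it with exactly those components whose tables mention it. A step that adds to the pool therefore produces the table of the new component. In any other step, $f$ is the product $F'$ of Lemma 2 with the merged hidden components summed out. The claim follows from Lemmas 2 and 1(a). At the end, the algorithm maximizes over $\Gamma_{\mathbf V}$ and so obtains the MEU.

For each surviving vector, record the action chosen, if any, and the vectors from which it was formed. These pointers give an acyclic strategy graph, as in [7], whose root represents an optimal plan.

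Let the width be $w$ and the breadth $m$. A step handles at most $2^w$ sets of vectors of length at most $2^{w+1}$. By Lemma 1(c), each pruned partial cross sum has at most $m$ vectors. Thus no set exceeds $\max\{m^2,2^wm\}$ before pruning. Every number is a sum of $2^{O(|I|)}$ products, each using at most one entry of each input table. Its bit length is therefore polynomial in $|I|$. □

We next compare this cost with that of Hansen's algorithms. The *size* of a run is the largest number of scalars in a potential that it forms, including intermediate sums and products. Following the pseudocode of [6], a generated potential keeps the union of the domains that were combined, less the eliminated variable, even if its entries are all zero.

Call a run of GVE *cumulative* if, whenever a visible variable is eliminated, every potential to which an earlier elimination of a visible variable has contributed is relevant.

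**Proposition 1.** *Consider a cumulative run of GVE, or a run of GVI with no zero divisor, along a consistent order. If the run has size $s$, then the order has cost at most $s^2$.*

The proof is in Appendix A. In the other direction, dropping causal precedence can save an exponential factor.

*Example: Influence that runs against the order of decisions.* Take binary variables with $Y_1\prec D_1\prec\cdots\prec Y_n\prec D_n$, where the $Y_i$ have no parents. The hidden variable $X_i$ has parents $Y_i$, $D_i$, and, for $i<n$, $X_{i+1}$. The only reward is $R(X_1)$.

Every $X_i$ is a causal successor of $D_n$. A consistent order must therefore eliminate all of them first, and it creates a table with $4^n$ entries.

The admissible order $D_n,Y_n,X_n,\ldots,D_1,Y_1,X_1$ has width at most 4. Until its last step, each vector consists of a distribution on one binary variable and zero utility coordinates. Such vectors are collinear, so at most two survive pruning. The cost is at most 16 for every $n$ and all numerical parameters.

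## 4. Choosing the elimination order

### 4.1. Schedules

A *schedule* is a partial order on $\mathbf O$ that extends information precedence. An elimination order *follows* the schedule if it eliminates later variables before earlier ones. Hidden variables may appear anywhere. Let $C^*$ be the least cost of an order that follows the schedule.

A *suffix* is a subset of $\mathbf O$ that contains every variable later than one of its members. Let $\kappa$ be the number of suffixes. A total schedule has $\kappa=|\mathbf O|+1$. Information precedence itself has $\kappa=1+\sum_i2^{|\mathbf Y_i|}$, and in that case $C^*$ is the minimum over all admissible orders.

Even for a total schedule there can be exponentially many active sets. We show that a short list, computed from the graph alone, suffices for every choice of numerical parameters.

### 4.2. Saturated sets

**Definition 4.** For $T\subseteq\mathbf O$, a *$T$-set* is a set $A\subseteq\mathbf V$ such that $A\cap\mathbf O=T$ and every component of $G[A]$ meets $T$. It is *saturated* if $\partial(A')>\partial(A)$ for every $T$-set $A'\supsetneq A$. A *closure* of a $T$-set $A$ is a $T$-set containing $A$ that minimizes $\partial$, and is maximal under inclusion among the minimizers.

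A closure $B$ of $A$ is saturated. By its definition and Lemma 2(a),
$$\partial(B)\le\partial(A)\qquad\text{and}\qquad\nu(B)\le\nu(A). \tag{6}$$

Passing to a closure therefore does no harm at the current step. Since eliminations cannot be undone, we must also show that it does no harm later. The proof is an uncrossing argument of the kind Tamaki [17] used for pathwidth.

**Lemma 3.** *Let $A\subseteq A'$ be a $T$-set and a $T'$-set, with closures $B$ and $B'$. Then $B\subseteq B'$.*

**Proof.** We have $T\subseteq T'$. Let $C$ be the union of the components of $G[B\cap B']$ that meet $T$. Then $C$ is a $T$-set containing $A$, and $N(C)\subseteq N(B\cap B')$. Hence
$$\partial(B\cap B')\ge\partial(C)\ge\partial(B).$$
By (3), $\partial(B\cup B')\le\partial(B')$. But $B\cup B'$ is a $T'$-set containing the saturated set $B'$, so it equals $B'$. □

**Lemma 4.** *Given $T$ and $w$, one can compute in time $2^{O(w)}|I|^{O(1)}$ a list $\mathcal L(T)$ of at most $4^w$ $T$-sets with $\partial\le w$ that includes every saturated $T$-set with $\partial\le w$.*

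**Proof.** For $T=\emptyset$, the only $T$-set is empty. Otherwise, add to $\hat G$ a vertex $t$ adjacent to all copies of $\mathbf O\setminus T$, and consider separators between the copies of $T$ and $t$.

Let $A$ be saturated. The copies of $N(A)$ form a separator $S$ of size $\partial(A)$. The vertices reachable from the copies of $T$ after deleting $S$ are exactly the copies of $A$.

Suppose a separator $S'$ with $|S'|\le|S|$ leaves a strictly larger set $K$ reachable. Let $A'$ consist of the variables with a copy in $K$. Since $t$ is not reachable, $A'$ is a $T$-set, and it strictly contains $A$. Every copy of a variable in $N(A')$ is adjacent to $K$ and outside $K$, so it belongs to $S'$. Thus $\partial(A')\le\partial(A)$, a contradiction.

A proper subset of $S$ would leave a strictly larger set reachable, so $S$ is also minimal. It is therefore important. List the important separators of size at most $w$ by Fact 1, and convert each reachable set to a set of variables as above. □

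### 4.3. Moving between saturated sets

Suppose some admissible order has width at most $w$. Its bags contain those of the usual tree decomposition associated with an elimination order, so $\hat G$ has treewidth at most $w-1$. Fact 2 then gives a decomposition of $\hat G$ with at most $2w$ vertices per bag.

Retain each variable in the bags that contain all its copies. These bags form a subtree. The copies of one variable, or of two adjacent variables, form a clique and so share a bag. We obtain a tree decomposition $\mathcal T$ of $G$ whose bags have weight at most $2w$.

**Lemma 5.** *Let $A$ be a $T$-set and $B\supseteq A$ a $(T\cup\{Z\})$-set, where $Z\notin T$ and $\partial(A),\partial(B),\omega(Z)\le w$. Suppose exactly $A$ has been eliminated. Given $\mathcal T$, one can in polynomial time order $B\setminus A$, with $Z$ last, so that every bag has weight at most $5w$. The same holds without $Z$ when $T=\mathbf O$ and $B=\mathbf V$.*

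**Proof.** Put $J=N(A)\cup N(B)\cup\{Z\}$, so that $\omega(J)\le3w$. Put $M=B\setminus(A\cup J)$.

First eliminate $M$ in the standard order given by $\mathcal T$: root the tree, and take variables by decreasing depth of their highest bag. In this order, a variable and the neighbors in $M$ of its eliminated component lie in one bag of $\mathcal T$. No variable of $M$ is adjacent to $A$, so the active set does not change. All other neighbors of the component lie in $J$. Each of these steps therefore has a bag of weight at most $2w+3w$.

Next eliminate the remaining hidden variables of $B$, and then $Z$. The variables of $B\cup N(B)$ that remain during these steps all lie in $J$, and hence so do the bags. □

We call this sequence a *bridge* from $A$ to $B$.

### 4.4. Algorithm and correctness

> **Algorithm 2: Self-ordering elimination with bounds $w$ and $m$.**
>
> 1. Compute $\mathcal T$. Fail if Fact 2 reports treewidth above $w-1$, or if some variable has weight above $w$.
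> 2. Accept the empty set, with the empty order.
> 3. For each nonempty suffix $T$, by increasing size, and each $B\in\mathcal L(T)$:
>    - Look for an accepted set $A\subseteq B$ with exactly one visible variable fewer. If there is none, skip $B$.
>    - Continue Algorithm 1 from $A$ along a bridge to $B$. Abandon $B$ as soon as a pruned set has more than $m$ vectors.
>    - If the bridge is completed, accept $B$ and store its order and potential.
> 4. If an $\mathbf O$-set is accepted, continue along a bridge to $\mathbf V$ and return the solution. Otherwise fail.

**Theorem 3 (Main theorem).** *Let a no-forgetting influence diagram $I$ and a schedule with $\kappa$ suffixes be given.*

*(a) Algorithm 2 runs in time $\kappa\,2^{O(w)}(m|I|)^{O(1)}$. If it succeeds, it returns the MEU, an optimal strategy, and an order that follows the schedule and has width at most $5w$ and breadth at most $m$.*

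*(b) It succeeds whenever some order that follows the schedule has width at most $w$ and breadth at most $m$.*

*(c) Without being given $w$ or $m$, one can compute the MEU, an optimal strategy, and an order of cost at most $32(C^*)^5$ in time $\kappa\,(C^*|I|)^{O(1)}$.*

**Proof.** (a) The order stored with an accepted set eliminates exactly that set. Its visible variables are added one suffix at a time, so it follows the schedule. Lemma 5 bounds its width.

Within a bridge from an accepted set $A$, every active set before the visible step is obtained from $A$ by adding hidden variables. By Lemma 2(a), it has at most $m$ vectors per pruned set. At the visible step, Lemma 1(c) shows that a pruned partial cross sum cannot be larger than the pruned complete sum. Hence the bridge to $B$ is completed if and only if $\nu(B)\le m$, whichever accepted set it starts from.

The returned order thus has breadth at most $m$, and its solution is optimal by Theorem 2. At most $\kappa4^w+1$ bridges are attempted. Finding a starting set takes at most $|\mathbf O|4^w$ tests. Each bridge takes time $2^{O(w)}(m|I|)^{O(1)}$, by the estimates in the proof of Theorem 2.

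(b) Take an order as in the statement. Let $A_t$ be its active set just after the $t$-th visible variable is eliminated, with $A_0=\emptyset$. These sets are nested, each $T_t=A_t\cap\mathbf O$ is a suffix, and $A_t$ is a $T_t$-set. Moreover, $\partial(A_t)\le w$ and $\nu(A_t)\le m$.

Let $B_t$ be a closure of $A_t$. By (6) and Lemma 4, $B_t\in\mathcal L(T_t)$ and $\nu(B_t)\le m$. By Lemma 3, $B_{t-1}\subseteq B_t$.

Step 1 succeeds by Section 4.3, and $B_0=\emptyset$ is accepted. If $B_{t-1}$ is accepted, then a bridge to $B_t$ is attempted, and it is completed because $\nu(B_t)\le m$. By induction, an $\mathbf O$-set is accepted.

(c) Run the algorithm with $(w,m)=(j,2^j)$ for $j=1,2,\ldots$. It succeeds by the time $j=\lceil\log_2C^*\rceil$, and the cost of its order is at most $2^{5j}\le32(C^*)^5$. □

Proposition 1 gives the following comparison with the algorithms of [6].

**Corollary 1.** *Let $s$ be the least size of a cumulative run of GVE, or of a run of GVI with no zero divisor, over all consistent orders that follow the schedule. Then the diagram can be solved in time $\kappa\,(s|I|)^{O(1)}$ without knowing the order.*

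For the example of Section 3.3, the algorithm of Theorem 3 takes polynomial time, while every consistent run of GVE or GVI takes exponential time.

### 4.5. Independent subproblems

A single active potential is wasteful when the history splits a problem into independent parts. For a total schedule we can avoid this waste, in the manner of AND/OR search [18].

For a visible variable $Z$, delete its predecessors from $G$, and let $K_Z$ be the component that contains $Z$. Each component of $K_Z\setminus\{Z\}$ that contains a visible variable equals $K_{Z'}$ for its earliest visible variable $Z'$. Call these variables $Z'$ the *children* of $Z$.

*Branching elimination* is Algorithm 1 with several active potentials. Eliminating $Z$ first multiplies the active potentials of its children, taking all combinations of their vectors, and then proceeds as before. Other active potentials are untouched. A hidden variable occurs in at most one active potential, and is processed with that one. The breadth of an order now also counts the largest number of combinations formed for one state of the visible variables.

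**Theorem 4.** *For a total schedule, Theorems 2 and 3 hold for branching elimination and its cost, over the orders that follow the schedule. With this cost, the bound of Proposition 1 holds for every consistent run of GVE that follows the schedule and has the following property: when a visible variable $Z$ is eliminated, every potential to which a visible variable of $K_Z$ has contributed is relevant.*

The proof is in Appendix B. Runs that eliminate all hidden variables first have the stated property, since the potential of each child then mentions $Z$. Thus the comparison includes traditional variable elimination along the schedule.

## 5. Limits on ordering methods

Algorithm 2 inspects the numerical parameters, and its running time contains the factor $\kappa$. We show that an ordering method can dispense with neither. In this section the schedule is information precedence, and cost is as in Definition 3.

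Both proofs use a guessing problem. A hidden variable $X$ has states $(i,\sigma)$ with $\sigma\in\{0,1\}$, and the last decision earns 1 if it equals $\sigma$, and 0 otherwise. Suppose this decision and some deterministic observations of $X$ have been eliminated, while $X$ remains. All probability coordinates are then 1.

If the observations reveal $\sigma$, one vector dominates. If they depend only on $i$ and have $q$ possible joint outcomes, the plans give $2^q$ distinct zero–one utility vectors with the same number of ones. Each is the unique maximizer near the direction of that vector, so all $2^q$ survive pruning.

### 5.1. Static ordering rules

**Theorem 5.** *No rule that chooses an admissible order from the graph and state spaces alone achieves cost bounded by a polynomial in $|I|$ and $C^*$.*

**Proof.** Let $X=(i,\sigma)$ be uniform, with $1\le i\le k^2$. Give it binary children $Y_1,\ldots,Y_k$ with uniform conditional distributions, and a child $Z$ that reveals $i$. Let
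$$\{Y_1,\ldots,Y_k\}\prec D_1\prec Z\prec D_2,$$
and give $D_1$ a zero reward table. Consider two diagrams, both of size $k^{O(1)}$. In the first, $R(X,D_2)$ is zero. In the second, it is the guessing reward.

Eliminating $X$ last costs $k^{O(1)}$ in the first diagram. Eliminating $X$ first costs $2^{O(k)}$ in the second.

The rule chooses the same order for both. If it eliminates $X$ before $Z$, some bag contains all the $Y_j$, and the cost is at least $2^k$ in the first diagram. Otherwise the breadth is at least $2^{k^2}$ in the second. For large $k$, either outcome violates any fixed polynomial bound. □

### 5.2. Many observations in one stage

**Theorem 6.** *Unless P = NP, no algorithm finds, for every diagram, an admissible order of cost $(C^*|I|)^{O(1)}$ in time $(C^*|I|)^{O(1)}$.*

**Proof.** An instance of Betweenness consists of $n$ elements and triples $(a,b,c)$ of distinct elements. It asks for a linear order in which $b$ lies between $a$ and $c$ in every triple. The problem is NP-complete [19]. Put $k=\lceil\log_2n\rceil$, and take $k^2$ disjoint copies of the instance.

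Let $X=(i,j,\sigma)$ be hidden and uniform, with $1\le i,j\le k$. An observed variable $H$ uniformly selects a triple $(a,b,c)$ and one of two types. Each element $e$ has an observed variable $Y_e$ with parents $H$ and $X$. It is constant unless $e$ belongs to the selected triple, in which case it reveals the following.

| Type | $Y_a$ | $Y_b$ | $Y_c$ |
|---|---|---|---|
| 1 | $\sigma$ | $(i,j)$ | $\sigma$ |
| 2 | $i$ | $\sigma$ | $j$ |

Let $H\prec D_1\prec\{Y_e\}\prec D_2$. The decision $D_1$ has zero reward, and $D_2$ guesses $\sigma$. The diagram has size $n^{O(1)}$.

Consider the elimination of the $Y_e$ while $X$ remains. A value of $H$ of type 1 gives $2^{k^2}$ vectors exactly when $Y_b$ has been eliminated and neither $Y_a$ nor $Y_c$ has. A value of type 2 gives $2^{k^2}$ vectors exactly when $Y_a$ and $Y_c$ have been eliminated and $Y_b$ has not. In all other cases there are at most $2^k\le2n$ vectors.

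Suppose the instance is satisfiable. Eliminate $D_2$, then the $Y_e$ in a satisfying order, and then $X$, $D_1$, and $H$. Neither large case arises, and each bag has at most three variables. Hence $C^*=n^{O(1)}$.

Suppose it is unsatisfiable, and take any admissible order. If at least $k^2$ of the $Y_e$ remain when $X$ is eliminated, the width is at least $k^2$. Otherwise some copy of the instance is eliminated entirely before $X$. In some triple of that copy, $b$ comes first or last, so one of the large cases arises. Either way, the cost is at least $2^{k^2}\ge n^{\log_2n}$.

Now run the supposed algorithm for the polynomial time it would need on a satisfiable instance. Use Algorithm 1, with a cutoff, to test whether its output has the promised polynomial cost. For large $n$, this decides Betweenness. □

Theorem 6 concerns finding an order. It does not rule out solving such diagrams by other means.

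## 6. Discussion

### 6.1. Related approaches to ordering constraints

Nilsson and Lauritzen [20] and Pralet, Schiex, and Verfaillie [21] weaken the traditional ordering constraints by analyzing the structure of a diagram. Mauá, de Campos, and Zaffalon [15] allow arbitrary orders in limited-memory diagrams by propagating sets of pairs, and we have borrowed their algebra. These methods tabulate each policy over the information it uses. Under no forgetting, that information can be the whole history, as in the example of Section 3.3. Hansen's use of cross sums is what avoids such tables, both in [6] and here.

The new element in Theorem 3 is the link between pruning and graph separation. The number of surviving vectors cannot be read from the graph, but it cannot increase when a separator is pushed toward the past. The graph can therefore supply a short list of candidates, and the numbers are needed only to choose among them.

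### 6.2. Extensions

Two questions remain open. First, GVE can keep several piecewise-linear potentials within one component of the interaction graph. Which of them are combined then depends on the order, and our proof does not cover all such runs. Second, we have neither optimized the polynomial in Theorem 3 nor tested the algorithm experimentally. It would be useful to know whether a few saturated sets per step are enough in practice.

## Appendix A. Proof of Proposition 1

For each generated utility potential $\psi$, let $A_\psi$ be the set of variables whose elimination contributed to it. Let $p_\psi$ be the product of the current probability tables generated by those eliminations. Let $\Lambda_\psi$ denote the sets that $\psi$ would store without pruning.

In GVI, $A_\psi$ is the whole eliminated set $E$. In a cumulative run of GVE, it is the active set or one of the other components of $G[E]$. In both cases the domain of $\psi$ is $N(A_\psi)$, by induction on the steps. Thus every bag is contained in the domain of a potential formed in the corresponding step, which gives $2^{\text{width}}\le s^2$.

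We show by induction that
$$\Gamma_{A_\psi}(h)=\{(p_\psi,\ p_\psi\gamma):\gamma\in\Lambda_\psi(h)\}. \tag{A.1}$$

When $V$ is eliminated, first combine the relevant generated potentials. Their sets $A_\psi$ are pairwise nonadjacent, and at most one contains visible variables. Since
$$(p,p\gamma)(p',p'\gamma')=(pp',\ pp'(\gamma+\gamma')),$$
equation (A.1) holds for their union $A$, with a product $p$. This product includes every generated probability table that mentions $V$.

Let $c$ be the product of the unused original probability tables that mention $V$, and $r$ the sum of the unused original rewards that mention it. Multiplying by their factors gives $(pc,\ pc(\gamma+r))$.

If $V$ is a chance variable, write $pc=p_0\phi_V$, where $p_0$ does not mention $V$. The new probability product is $p'=p_0\sum_V\phi_V$. We have $pc=p'\phi_{cond}$, even where the divisor vanishes. Summation or cross sum over $V$ now gives (A.1), by Lemma 2 and (2).

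If $V$ is a decision, consistency places all its causal successors in $A$, so $c=1$. By induction, $p$ is the first coordinate of $g^A_\pi$ for every plan. Take a plan with constant actions, and sum out the causal successors of $V$ in reverse topological order. Every probability table that mentions $V$ disappears. Hence $p$ does not depend on $V$, and the new product is $\max_Vp=p$. Taking the union over actions gives (A.1).

For a cumulative run, (A.1) and Lemma 1(b) show that every active set $A$ has $\nu(A)\le s$.

For GVI, let $A$ be the active set and $Q=E\setminus A$. Then $g^E_\pi=g^A_\pi g^Q$. With no zero divisor, $p_\psi$ is positive. So we can write $g^A_\pi=(p^A,u^A_\pi)$ and $g^Q=(p^Q,u^Q)$, where $p^A$ and $p^Q$ are positive and independent of $\pi$. Equation (A.1) gives
$$u^A_\pi=p^A\,(\gamma_\pi-u^Q/p^Q),$$
where $\gamma_\pi$ is the corresponding table of $\Lambda_\psi$. Fix the variables in $N(E)\setminus N(A)$. Then $\Gamma_A(h)$ is a translate of a nonnegative linear image of one of the sets of $\Lambda_\psi$. Lemma 1(b) again gives $\nu(A)\le s$. □

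## Appendix B. Proof of Theorem 4

Restrict plans so that a decision may depend on an earlier observation $Y$ only if it lies in $K_Y$. Define $\Gamma_A$ using these plans.

The active sets of the children of $Z$ are pairwise nonadjacent, and a plan on their union is a tuple of plans. The set of vectors for the union is therefore the product of their sets. Every decision in the union may depend on $Z$, so Lemma 2 applies. Pruning before multiplication is sound by Lemma 1(a), since multiplication by each fixed vector is a nonnegative linear map. The invariant and time bound of Theorem 2 follow as before. It remains to prove optimality, the ordering guarantee, and the comparison.

*Optimality.* Let $P$ be an initial segment of the schedule, and $K$ a component of $G-P$. We claim that the pairs in $\Gamma_K(h)$ share their first coordinate. Let $e_K(h)$ be the pair with the largest second coordinate. We also claim that the function $S_P$ in the proof of Theorem 1 is the second coordinate of the product of all the $e_K$ and all factors contained in $P$.

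Both claims hold for $P=\mathbf O$. Let $Z$ be the last variable of $P$, and let $q$ be the product of the terms that mention $Z$.

If $Z$ is a chance variable, Lemma 2 gives $e_{K_Z}=\sum_Zq$, and distributivity preserves both claims. If $Z$ is a decision, its causal successors lie in $K_Z$. Summing them out as in Appendix A shows that the first coordinate of $q$ does not depend on $Z$. Maximizing the second coordinate of $q$ thus gives $e_{K_Z}$, and it commutes with multiplication by the remaining nonnegative pair.

At $P=\emptyset$, the claims show that restricted plans attain the MEU.

*Choice of order.* Put $T_Z=K_Z\cap\mathbf O$. Every $T_Z$-set lies in $K_Z$, and Lemmas 3 and 4 hold for arbitrary subsets of $\mathbf O$. Process the visible variables from last to first. For $B\in\mathcal L(T_Z)$, choose an accepted subset of $B$ for each child of $Z$, and skip $B$ if this is impossible.

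For each component $C$ of $K_Z\setminus\{Z\}$, eliminate the rest of $B\cap C$ as in Lemma 5. Start from the chosen set, or from the empty set if $C$ is hidden. Since $N(B\cap C)\subseteq N(B)\cup\{Z\}$, the bags have weight at most $5w$. Then multiply the children's potentials and eliminate $Z$. Accept $B$ unless the number of combinations or the size of a pruned set exceeds $m$.

Just before the multiplication, the active set of a child consists of the components of $G[B\cap C]$ that contain a visible variable. It depends only on $B$, so acceptance does not depend on which subsets were chosen.

Now take an order of width at most $w$ and breadth at most $m$. Let $A_Z$ be the active set it creates by eliminating $Z$, and $B_Z$ a closure of $A_Z$. By Lemma 3, $B_{Z'}\subseteq B_Z$ for each child $Z'$. By (6) and Lemma 4, $B_Z\in\mathcal L(T_Z)$ and $\nu(B_Z)\le m$.

When $B=B_Z$, each child's active set before the multiplication contains the corresponding active set of the given order. Lemma 2(a), applied for each state of the visible variables, bounds the number of combinations by $m$. By induction, every $B_Z$ is accepted.

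Concatenate the selected bridges in reverse schedule order, and finish each component of $G$ as in Lemma 5. Computations in different branches do not interact, so the bounds are preserved. The time bound and the search over $(w,m)$ are as in Theorem 3.

*Comparison with GVE.* If $Z$ is d-connected to a variable given its predecessors, a path in $G$ joins the two and avoids those predecessors. Hence no generated potential from outside $K_Z$ is relevant when $Z$ is eliminated. In a run with the stated property, the generated potentials therefore correspond to the active sets and hidden components of branching elimination.

The induction of Appendix A applies with restricted plans, because plans on different children are chosen separately. It bounds $2^{\text{width}}$ by $s^2$, and it bounds each pruned set by the corresponding pruned set of GVE.

Finally, the potentials of different children have disjoint hidden domains. Each combination of their surviving vectors is uniquely optimal at some product belief, so it survives in the sum that GVE forms. The number of combinations is thus at most $s$. □
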